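\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gout}{g_{\rm out}}

\title{A short proof of the weak learnability transition\\ in high-dimensional multi-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-index model, the label sees a $d$-dimensional covariate through finitely many hidden projections. For models in which no projection can be learned in one step, Troiani, Dandi, Defilippis, Zdeborov\'a, Loureiro and Krzakala located a transition at $n=\alpha_c d$ samples. Above it, Bayes-optimal approximate message passing turns side information of strength $\lambda$ into an overlap of order one in $\cO(\log 1/\lambda)$ steps. Below it, the overlap stays small. We give a short proof of this theorem by expanding one square, the difference between the Bayes denoiser and a linear denoiser. (i) The square is non-negative, and this gives growth above $\alpha_c$ directly in the positive semi-definite order. (ii) The square is of second order, and this gives stability below $\alpha_c$. The proof needs no Perron--Frobenius theory and no regularity of the link function.
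\end{abstract}

\section{Introduction}

How much data does an efficient algorithm need before it starts to find the features that matter? \emph{Multi-index models} are a setting where this question has a sharp answer. Their labels are
\begin{equation}
y=g(W^\star x,\xi),\qquad W^\star\in\R^{p\times d},
\end{equation}
with a Gaussian covariate $x$ and independent noise $\xi$. One observes $n\approx\alpha d$ samples, with $p$ fixed and $d$ large. The main theorem of \citet[Theorem 4.2]{troiani} identifies the value $\alpha_c$ at which Bayes-optimal approximate message passing (AMP) starts to amplify a faint hint about $W^\star$.

Standard state evolution reduces the theorem to a recursion for a $p\times p$ overlap matrix $M^t$. The original analysis of this recursion has four steps. It Taylor-expands the denoiser in its mean and covariance arguments, under a smoothness assumption. It obtains a leading eigenvector $M^\star$ from the Krein--Rutman theorem. It follows the scalar $\operatorname{tr}(M^tM^\star)$, while bounding $\|M^t\|$ from above to control the Taylor remainder. Finally, it argues again for the easy subspace. This route is delicate when $p>1$. Directions grow at different rates, so the remainder produced by a fast direction can exceed the signal in a slow one. Also, a lower bound on a trace is not yet a lower bound on a matrix.

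Our \textbf{main contributions} are the following.
\begin{itemize}[leftmargin=*,noitemsep]
\item Above $\alpha_c$, we replace these four steps by one matrix inequality, Lemma~\ref{lem:lin}(a), proved by completing a square. Its error is multiplicative and depends only on a \emph{lower bound} for $M^t$, so fast directions never have to be controlled. A single induction then covers all extremisers and the easy subspace.
\item Below $\alpha_c$, we bound the same square using Bayes' rule, without differentiating the denoiser. The overlap is $\cO(\lambda)$, where the original statement has $\cO(\sqrt\lambda)$.
\item The theorem is obtained for every measurable link function. We also show that the endpoint $\alpha=\alpha_c$, which the original statement includes in the growth regime, must be excluded.
\end{itemize}
The whole analysis of the recursion is in Appendix~\ref{app:proofs}. As in the original, the link between AMP and the recursion comes from the general state evolution theorem, which says nothing about thresholds. The original paper quotes this link. Appendix~\ref{app:se} adds the routine verification that it holds for arbitrary $g$.

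\paragraph{Further related work ---}
For $p=1$ the recursion is scalar, and its threshold was found by \citet{mondelli} and \citet{barbier}. \citet{celentano} proved the corresponding lower bound for first-order methods with weak side information. Multi-index AMP is due to \citet{aubin}. \citet{rossetti} study the stability of a matrix state evolution in a different model. For general $p$, we know of no proof of the theorem besides the original one. Later work reaches $\alpha_c$ with spectral estimators, first under a commutativity condition \citep{kovacevic,defilippis} and then without it \citep{krzakala}. These results concern different algorithms and use random matrix theory.

Our ingredients have precedents. The closest is \citet{defilippis}, who run AMP with the linear denoiser $G(y)\omega$. The two moments in \eqref{eq:moments} below are the ones behind its state evolution. Completing a square against a linear estimator is the classical proof of the Cram\'er--Rao and linear-MMSE bounds. Lemma~\ref{lem:lin}(b) is a low signal-to-noise expansion of a familiar kind \citep{guo}. What we add is the use of a linear denoiser tuned to a \emph{smaller} overlap $N\preceq M$, and the induction that this permits.

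\section{Settings and definitions}\label{sec:setting}

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, operator, Frobenius and $L^q$ norms, and $v^{\otimes2}=vv^\top$. The relations $\succeq$ and $\succ$ compare quadratic forms, so they also apply to non-symmetric matrices.

\begin{definition}[Model with side information]
Let $W^\star,Z\in\R^{p\times d}$ have i.i.d.\ $\cN(0,1)$ entries, let $X\in\R^{n\times d}$ have i.i.d.\ rows $x_i\sim\cN(0,I_d/d)$, and let $\xi_i\in\R^{p'}$ be i.i.d.\ with a fixed law. All of these are independent. For a measurable $g$ and $\lambda\in(0,1)$, we observe $X$ and
\[
y_i=g(z_i,\xi_i)\quad\text{with } z_i=W^\star x_i,\qquad S=\sqrt\lambda\,W^\star+\sqrt{1-\lambda}\,Z .
\]
The columns of $W^\star$ and $S$ are $w_j$ and $s_j$. We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.
\end{definition}

The Bayes denoiser comes from a $p$-dimensional problem. Given a symmetric $0\prec M\prec I$, put $V=I-M$. Take $\omega\sim\cN(0,M)$, $z-\omega\sim\cN(0,V)$ and $\xi$ independent, and set $Y=g(z,\xi)$. Then $z$ is standard Gaussian, so the law of $(z,Y)$ does not depend on $M$. Let $\langle\cdot\rangle$ be the average over a vector $z'$ drawn from the law of $z$ given $Y$ alone. Define
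\begin{equation}\label{eq:gout}
\gout(Y,\omega,V)=V^{-1}(m-\omega),\qquad m=\frac{\langle z'e^{U}\rangle}{\langle e^{U}\rangle},\qquad U=z'^\top V^{-1}\omega-\tfrac12z'^\top V^{-1}Mz'.
\end{equation}
By Bayes' rule $m=\E[z\mid Y,\omega]$, that is, $\gout=\E[V^{-1}(z-\omega)\mid Y,\omega]$. With
\[
\Psi(M)=\E\big[\gout^{\otimes2}\big],\qquad \Gamma(Q)=I-(I+Q)^{-1},
\]
the \emph{state evolution} is
\begin{equation}\label{eq:se}
M^0=\lambda I,\qquad M^{t+1}=\Gamma\Big(\frac{\lambda}{1-\lambda}I+\alpha\Psi(M^t)\Big).
\end{equation}
This is the recursion of \citet[Appendix B]{troiani}. Inversion reverses the order of positive definite matrices, so $\Gamma$ is increasing. In particular $\lambda I\preceq M^t\prec I$ for all $t$.

\textbf{Bayes-AMP} starts from $\hat w_j^0=\sqrt\lambda\,s_j$ and $u_i^{-1}=0$, and iterates
\begin{equation}\label{eq:amp}
\begin{gathered}
\omega_i^t=\sum_jX_{ij}\hat w_j^t-V_tu_i^{t-1},\qquad u_i^t=\gout(y_i,\omega_i^t,V_t),\\
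\hat w_j^{t+1}=V_{t+1}\Big(\sum_iX_{ij}u_i^t+A_t\hat w_j^t+\frac{\sqrt\lambda}{1-\lambda}s_j\Big).
\end{gathered}
\end{equation}
As usual, the Onsager matrices are set to their deterministic values, $V_t=I-M^t$ and $A_t=\alpha\Psi(M^t)$. The overlap with the truth is $M_d^t=\frac1d\sum_j\hat w_j^tw_j^\top$.

\begin{lemma}[State evolution]\label{lem:se}
For each fixed $t$, $M_d^t\to M^t$ in probability as $d\to\infty$.
\end{lemma}
This is standard for regular denoisers \citep{javanmard,aubin,gerbelot}. Appendix~\ref{app:se} states the published theorem and deduces the lemma for every $g$.

\section{Phase transitions}

From now on we make the hypothesis of the original theorem, that the \emph{trivial subspace} is zero:
\begin{equation}\label{eq:trivial}
\E[z\mid Y]=0\quad\text{almost surely}.
\end{equation}
The threshold is defined by
\begin{equation}
G=\E[zz^\top-I\mid Y],\qquad \cF(M)=\E[GMG],\qquad \frac1{\alpha_c}=\max_{\|M\|_F=1}\|\cF(M)\|_F .
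\end{equation}
The symmetric matrix $G$ is written $\partial_\omega\gout(Y,0,I)$ in \citet{troiani}. By Jensen's inequality, each of its moments is bounded in terms of $p$. The linear map $\cF$ is self-adjoint for the Frobenius product and preserves the order of symmetric matrices. If $G=0$, then $\alpha_c=\infty$.

An \emph{extremiser} is a symmetric $M^\star\succeq0$ that attains the maximum.\footnote{One always exists. If $A=\sum_i\sigma_ia_ib_i^\top$ is a singular value decomposition, then $\operatorname{tr}(A^\top\cF(A))=\sum_{i,j}\sigma_i\sigma_j\E[(a_i^\top Ga_j)(b_i^\top Gb_j)]$. In absolute value, this is at most the mean of the same quantity for $\sum_i\sigma_ia_ia_i^\top$ and $\sum_i\sigma_ib_ib_i^\top$.}

\begin{lemma}[Linearization]\label{lem:lin}
There are constants $K$, depending only on the law of $G$, and $C_p$, depending only on $p$, such that the following hold for symmetric $M,N$ with $0\prec M\prec I$.
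\begin{enumerate}[label=(\alph*),noitemsep]
\item If $0\preceq N\preceq M$, then $\Psi(M)\succeq(1-K\|N\|)\,\cF(N)$.
\item If $\|M\|\le2^{-12}$, then $\|\Psi(M)-\cF(M)\|_F\le C_p\|M\|^2$.
\end{enumerate}
\end{lemma}
In part (a), $M$ need not be small and $N$ may be singular. This is what makes the proof short.

\begin{definition}[Easy subspace]
Following \citet{troiani}, $E^\star$ is the orthogonal complement of the set of $v$ such that $v^\top Gv=0$ almost surely. When $\alpha_c<\infty$, we also let $P$ be the orthogonal projector onto the range of $\E[G^2]$, and $\mu$ the smallest non-zero eigenvalue of $\E[G^2]$.
\end{definition}
If $Pv=0$, then $\E|Gv|^2=0$. Hence $GP=G$ almost surely, and the range of $P$ contains $E^\star$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:trivial}. There are constants $\delta,C,\lambda_0>0$, independent of $\lambda$ and of time, for which the following hold with high probability as $d\to\infty$.
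\begin{enumerate}[label=(\roman*)]
\item Let $\alpha>\alpha_c$. For any $\lambda\in(0,1)$ and any fixed $t\ge C\log(1/\lambda)$, we have $M_d^t\succ\delta M^\star$ for every extremiser $M^\star$. If moreover $\alpha>1/\mu$, then $M_d^t\succ\delta P\succeq\delta M_{E^\star}$, where $M_{E^\star}$ is the orthogonal projector onto $E^\star$.
\item Let $\alpha<\alpha_c$. For any $\lambda<\lambda_0$, we have $\sup_{t\ge0}\|M^t\|\le C\lambda$, and $\max_{t\le T}\|M_d^t\|\le C\lambda$ for any fixed $T$.
\item Let $\alpha=\alpha_c$. For any $\lambda<\lambda_0$, we have $\|M_d^t\|\le C\lambda(t+1)$ whenever $t+1\le1/(C\sqrt\lambda)$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) contain Theorem 4.2 of \citet{troiani}, with one necessary correction. That theorem is printed with $\alpha\ge\alpha_c$ in (i), although its proof assumes $\alpha>\alpha_c$. Part (iii) shows that the case of equality is false: after $\cO(\log1/\lambda)$ steps the overlap is still $\cO(\lambda\log1/\lambda)$.

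\paragraph{An example ---}
For the parity $Y=\operatorname{sign}(z_1z_2)$, one has $G=\frac{2Y}{\pi}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\alpha_c=\pi^2/4$. The matrix $e_1e_1^\top$ is an extremiser, but $\cF$ sends it to a multiple of $e_2e_2^\top$. Extremisers therefore need not be eigenvectors, and the proof allows for this. Here $P=I$ and $1/\mu=\alpha_c$, so both directions are learned as soon as $\alpha>\alpha_c$. Read literally, the definition of $E^\star$ gives $\{0\}$ in this example, which is why we prove the stronger bound with $P$.

\paragraph{Final remarks ---}
As in the original theorem, $d$ tends to infinity with $\lambda$ and the time fixed. We make no claim about a number of steps that grows with $d$. That regime is the subject of Conjecture 1 of \citet{troiani} on random initialization; see \citet{chen} for phase retrieval.

\newpage
\appendix
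\section*{\LARGE Supplemental material}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:lin}}

Given $z$, the vector $\omega$ has law $\cN(Mz,M-M^2)$ and is independent of $Y$. Conditioning first on $(z,Y)$ gives $\E[z\omega^\top\mid Y]=M+GM$ and the first identity below. Subtracting these gives the second:
\begin{equation}\label{eq:moments}
\E[\omega\omega^\top\mid Y]=M+MGM,\qquad
\E[\gout\,\omega^\top\mid Y]=V^{-1}\E[(z-\omega)\omega^\top\mid Y]=GM .
\end{equation}
Hence, for any symmetric $N$,
\begin{equation}\label{eq:square}
\boxed{\;\E\big[(\gout-GNM^{-1}\omega)^{\otimes2}\big]=\Psi(M)-2\cF(N)+\cF(NM^{-1}N)+\E[GNGNG].\;}
\end{equation}

\paragraph{(a) The square is non-negative.}
Let $0\preceq N\preceq M$. The matrix $M^{-1/2}NM^{-1/2}$ has its spectrum in $[0,1]$, so it dominates its square. That is, $NM^{-1}N\preceq N$. Also $NGN\preceq\|G\|\,\|N\|\,N$. Thus \eqref{eq:square} gives
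\[
\Psi(M)\succeq\cF(N)-\|N\|\,\E\big[\|G\|\,GNG\big].
\]
The entries of $G$ span a finite-dimensional subspace of $L^2$, on which $f\mapsto\E[\|G\|f^2]$ is a finite quadratic form. So there is a $K$ with $\E[\|G\|f^2]\le K\,\E[f^2]$ on this subspace. Summing over the coordinates $f$ of $N^{1/2}Gv$, for any $v\in\R^p$, gives $\E[\|G\|\,GNG]\preceq K\cF(N)$. This proves (a).

\paragraph{(b) The square is small.}
Put $\varepsilon=\|M\|^{1/2}\le1/64$. Implied constants depend only on $p$. Take $N=M$ in \eqref{eq:square}. Its last term is $\cO(\varepsilon^4)$, so it suffices to show that $\|\gout-G\omega\|_2=\cO(\varepsilon^2)$.

Write $e^U=1+z'^\top\omega+r$. We have $\langle z'\rangle=0$ by \eqref{eq:trivial}, and $\langle z'z'^\top\rangle=I+G$. The definition of $m$ therefore reads
\[
0=\langle(z'-m)e^U\rangle=(I+G)\omega-m+\langle(z'-m)r\rangle ,
\]
or equivalently
\[
\gout-G\omega=V^{-1}\big(MG\omega+\langle(z'-m)r\rangle\big).
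\]
Here $\|V^{-1}\|\le2$ and $\|MG\omega\|_2=\cO(\varepsilon^3)$. The marginal law of $z'$ is standard Gaussian, and $\|m\|_4\le\|z\|_4$ by Jensen's inequality. So $\|\langle(z'-m)r\rangle\|_2\le2\|z\|_4\|r\|_4$ by H\"older's inequality.

To bound $r$, let $R=|z'|^2+|M^{-1/2}\omega|^2$. Both vectors are standard Gaussian, so $\E e^{R/8}\le2^{p/2}$ by Cauchy--Schwarz. We have
\[
|z'^\top\omega|\le\varepsilon R/2,\qquad |U-z'^\top\omega|=|z'^\top V^{-1}M(\omega-z'/2)|\le2\varepsilon^2R,
\]
and so $|U|\le\varepsilon R$. Since $|e^U-1-U|\le U^2e^{|U|}$, we get $|r|\le\varepsilon^2(2R+R^2e^{R/64})$. Hence $\|r\|_4=\cO(\varepsilon^2)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Part (i).}
Suppose that a symmetric matrix $N$ and a number $\rho>1$ satisfy
\begin{equation}\label{eq:sub}
0\preceq N\preceq I,\qquad \alpha\cF(N)\succeq\rho N .
\end{equation}
Let $\theta_0=(\sqrt\rho-1)/(K\sqrt\rho+\rho)\in(0,1)$. If $M^t\succeq\theta N$ with $0\le\theta\le\theta_0$, then Lemma~\ref{lem:lin}(a), applied to $\theta N$, and the monotonicity of $\Gamma$ give
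\[
M^{t+1}\succeq\Gamma\big((1-K\theta)\rho\theta N\big)\succeq\frac{(1-K\theta)\rho}{1+\rho\theta}\,\theta N\succeq\sqrt\rho\,\theta N .
\]
As $M^0\succeq\lambda N$, induction yields $M^t\succeq\min\{\lambda\rho^{t/2},\theta_0\}\,N$ for all $t$. The minimum equals $\theta_0$ once $t\ge2\log(1/\lambda)/\log\rho$. Averaging with $M^t\succeq\lambda I$, we then have $M_d^t\succ\frac12\theta_0N$ on the event $\|M_d^t-M^t\|<\lambda/2$. This event does not depend on $N$, and has high probability by Lemma~\ref{lem:se}. It remains to choose $N$.
\begin{itemize}[leftmargin=*]
\item An extremiser $M^\star$ maximises the quadratic form of the self-adjoint map $\cF^2$ on the unit sphere, so $\cF^2(M^\star)=\alpha_c^{-2}M^\star$. Then $N=\frac12\big(M^\star+\alpha_c\cF(M^\star)\big)$ satisfies $\cF(N)=N/\alpha_c$, $\|N\|_F\le1$ and $N\succeq\frac12M^\star$. Thus \eqref{eq:sub} holds with $\rho=\alpha/\alpha_c$, and we may take $\delta=\theta_0/4$.
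\item Since $GP=G$, we have $\cF(P)=\E[G^2]\succeq\mu P$. If $\alpha>1/\mu$, then \eqref{eq:sub} holds with $N=P$ and $\rho=\alpha\mu$.
\end{itemize}

\paragraph{Parts (ii) and (iii).}
Let $\lambda\le2^{-24}$, $\rho=\alpha/\alpha_c\le1$, $B=2\sqrt p+\alpha C_p$ and $a_t=\|M^t\|_F$. For $Q\succeq0$ we have $\|\Gamma(Q)\|_F\le\|Q\|_F$. So whenever $a_t\le\sqrt\lambda$, Lemma~\ref{lem:lin}(b) gives
\[
a_{t+1}\le2\sqrt p\,\lambda+\rho a_t+\alpha C_pa_t^2\le\rho a_t+B\lambda .
\]
As $a_0\le B\lambda$, induction yields $a_t\le B\lambda(1+\rho+\dots+\rho^t)$ for as long as the right side is at most $\sqrt\lambda$. If $\rho<1$ and $\sqrt\lambda\le(1-\rho)/B$, this gives $a_t\le B\lambda/(1-\rho)$ for all $t$. If $\rho=1$, it gives $a_t\le B\lambda(t+1)$ for $t+1\le1/(B\sqrt\lambda)$. Lemma~\ref{lem:se} transfers both bounds to $M_d^t$, with the constant doubled. \qed

\section{State evolution for an arbitrary link function}\label{app:se}

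This appendix deduces Lemma~\ref{lem:se} from the published theory by approximating the denoiser. The device is standard; see \citet{celentano}, and \citet{ranasinghe} for related work on discontinuous denoisers. Since $g$ is only required to be measurable, we may take $\xi$ to be standard Gaussian.

\begin{theorem}[\citealp{javanmard,gerbelot}]\label{thm:quoted}
Fix $p\times p$ matrices $V_t$ and smooth, compactly supported functions $h_t(z,\xi,\omega)$ with values in $\R^p$. Let $(w,s)$ have the law of $(w_1,s_1)$, and put $\hat w^0=\sqrt\lambda\,s$. Recursively, let $(z,\omega^t)$ be a copy of $(w,\hat w^t)$ independent of $\xi$, evaluate $h_t$ at $(z,\xi,\omega^t)$, and set
\[
(D_t,\,-A_t)=\alpha\E[(\partial_zh_t,\,\partial_\omega h_t)],\qquad \Sigma_t=\alpha\E[h_t^{\otimes2}],\qquad
\hat w^{t+1}=V_{t+1}\Big(D_tw+\Sigma_t^{1/2}\eta+\frac{\sqrt\lambda}{1-\lambda}s\Big),
\]
where $\eta$ is an independent standard Gaussian. Run \eqref{eq:amp} with these $V_t,A_t$ and with $u_i^t=h_t(z_i,\xi_i,\omega_i^t)$. Then, for each fixed $t$, the empirical laws of $(w_j,\hat w_j^t)_{j\le d}$ and $(\omega_i^t)_{i\le n}$ converge in probability, in $2$-Wasserstein distance, to the laws of $(w,\hat w^t)$ and $\omega^t$.
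\end{theorem}

This is the general theorem for Lipschitz AMP with matrix-valued iterates, with $(w_j,\hat w_j^t)$ as the input of $X$ and $(z_i,\omega_i^t)$ as its output; see \citet{tan} for this change of variables. Let $\Lambda_t$ be the covariance of $(z,\omega^t)$. When it is invertible, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
(D_t,\,-A_t)=\alpha\,\E\big[h_t\,(z^\top,\omega^{t\top})\big]\Lambda_t^{-1}.
\end{equation}
In this form, the Gaussian recursion also makes sense for the Bayes denoiser $H_t(z,\xi,\omega)=\gout(g(z,\xi),\omega,V_t)$. From now on $V_t=I-M^t$.

\paragraph{Step 1: the recursion for $H_t$ is \eqref{eq:se}.}
We claim that $\E[\hat w^tw^\top]=\E[(\hat w^t)^{\otimes2}]=M^t$. This holds at $t=0$. If it holds at $t$, then $(z,\omega^t)$ is the pair of Section~\ref{sec:setting} with $M=M^t$, and $\Lambda_t$ is invertible. The tower property gives $\E[H_t\,\omega^{t\top}]=0$ and $\E[H_t\,(z-\omega^t)^\top]=\Psi(M^t)V_t$. So the linear regression of $H_t$ on $(z,\omega^t)$ is $\Psi(M^t)(z-\omega^t)$, and $D_t=A_t=\Sigma_t=\alpha\Psi(M^t)$. With $Q=\frac{\lambda}{1-\lambda}I+\alpha\Psi(M^t)$, we obtain $\hat w^{t+1}=(I+Q)^{-1}(Qw+Q^{1/2}\eta')$ for a standard Gaussian $\eta'$ independent of $w$. Both moments at time $t+1$ are then $\Gamma(Q)=M^{t+1}$.

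\paragraph{Step 2: smooth approximants.}
In \eqref{eq:gout}, $e^U$ is proportional to $e^{-q(z')}$, where
\[
q(z')=\tfrac12(z'-M^{-1}\omega)^\top V^{-1}M(z'-M^{-1}\omega).
\]
The function $q$ is convex, and $q$ and $e^{-q}$ are negatively correlated. Hence $q(m)\le\langle qe^{-q}\rangle/\langle e^{-q}\rangle\le\langle q\rangle$. It follows that $|H_t|\le c\,(\sigma+|\omega|)$, where $c$ depends on $M^t$ and $\sigma=\E[|z|^2\mid Y]^{1/2}\in L^4$. Moreover, $H_t$ is continuous in $\omega$.

Let $\tau_k(\omega)=(|\omega|-k)_+$. Multiply $H_t$ by a continuous, compactly supported cutoff in $\omega$, with values in $[0,1]$ and equal to $1$ on $\{|\omega|\le2k\}$. This changes it by at most $c\,\sigma\mathbf 1_{\sigma>2k}+4c\,\tau_k(\omega)$. The result is an $L^4$ function of $(z,\xi)$ with values in the separable space $C_0(\R^p;\R^p)$. Finite sums of products of smooth compactly supported functions of $(z,\xi)$ and of $\omega$ are dense among such functions. So there are smooth compactly supported $h_t^k$ with
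\[
|H_t-h_t^k|\le e_k(z,\xi)+4c\,\tau_k(\omega)\quad\text{for all }\omega,\qquad \|e_k\|_4\to0 .
\]
For $l\le k$, the triangle inequality through the Lipschitz function $h_t^l$ gives
\begin{equation}\label{eq:compare}
|h_t^k(z,\xi,\omega')-H_t(z,\xi,\omega)|\le e_k+2e_l+12c\,\tau_l(\omega')+L_l\,|\omega'-\omega|,
\end{equation}
with $L_l$ independent of $k$.

\paragraph{Step 3: passing to the limit.}
Mark with a superscript $k$ the objects of Theorem~\ref{thm:quoted} built from the $h_t^k$. We first compare the Gaussian recursions, starting from $\Lambda_0^k=\Lambda_0$. If $\Lambda_t^k\to\Lambda_t$, we can couple them so that $(z,\xi)$ is shared and $\omega^{t,k}\to\omega^t$ in $L^2$. Take $L^2$ norms in \eqref{eq:compare}, and let $k\to\infty$ and then $l\to\infty$. This shows that $h_t^k(z,\xi,\omega^{t,k})\to H_t(z,\xi,\omega^t)$ in $L^2$. With \eqref{eq:stein}, we get $(D_t^k,A_t^k,\Sigma_t^k)\to(D_t,A_t,\Sigma_t)$, and so $\Lambda_{t+1}^k\to\Lambda_{t+1}$.

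We now compare the algorithms, run on the same data. Call two corresponding iterates \emph{close} if their root-mean-square distance tends to zero in probability, as $d\to\infty$ and then $k\to\infty$. The initial iterates are equal. The linear updates in \eqref{eq:amp} preserve closeness, because $\|X\|$ is bounded with high probability, $A_t^k\to A_t$, and $\Lambda_t^k$ is bounded in $k$.

For the update of $u^t$, take root mean squares over $i$ in \eqref{eq:compare}, with $\omega'=\omega_i^{t,k}$ and $\omega=\omega_i^t$. The last term vanishes in the double limit, by closeness. By Theorem~\ref{thm:quoted}, the root mean square of $\tau_l(\omega_i^{t,k})$ tends to $\|\tau_l(\omega^t)\|_2$. For the first two terms, note that given $W^\star$ we have $z_i\sim\cN(0,W^\star W^{\star\top}/d)$. This covariance tends to $I$, so with high probability the density of $z_i$ relative to $\cN(0,I)$ has $L^2$ norm at most $2$. Then $\E[e_k(z_i,\xi_i)^2\mid W^\star]\le2\|e_k\|_4^2$, and likewise for $e_l$. Applying Markov's inequality and letting $l\to\infty$ shows that $u^{t,k}$ and $u^t$ are close.

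By induction, $\hat w^{t,k}$ and $\hat w^t$ are close for every $t$. The overlap of $\hat w^{t,k}$ with $W^\star$ tends to $\E[\hat w^{t,k}w^\top]$ as $d\to\infty$, and this tends to $M^t$ as $k\to\infty$ by Step 1. Lemma~\ref{lem:se} follows. \qed

\end{document}
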